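\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\Goal}{\p{Goal}}
\newcommand{\Ans}{\p{ans}}
\newcommand{\Rob}{\p{Rob}}
\newcommand{\Univ}{\mathcal U}
\newcommand{\Dx}{D^{\p x}}
\newcommand{\toggle}{\mathbin{\triangle}}
\newcommand{\Cause}{\textnormal{\textsc{Cause}}}
\newcommand{\Robust}{\textnormal{\textsc{Robust}}}
\newcommand{\Resp}{\textnormal{\textsc{Responsibility}}}

\title{Dichotomies for Causal Explanation in\\ Self-Join-Free Stratified Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For conjunctive queries without self-joins, it is known exactly which queries
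have tractable causal explanations. We prove such classifications for safe,
constant-free Boolean programs with any number of strata of negation.
Interventions insert and delete designated mutable facts, and all bounds concern
data complexity. Our main result covers every nonrecursive self-join-free
program and rests on one decidable obstruction, which we call a fork. Without a
fork, actual causes are recognized in polynomial time, and robustness and minimum
contingency size are fixed-parameter tractable and approximable within a constant
factor. With a fork, both quantities are W[2]-hard and NP-hard to approximate
within a logarithmic factor. We then consider connected self-join-free programs,
which nest negated joins and may use transitive closure. For these we prove
P versus NP-complete dichotomies for robustness and responsibility and, when the
rules are guarded, for cause recognition.
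\end{abstract}

\section{Introduction}

When a rule-based system raises an alert, its user wants to know which facts are
to blame and how little must change to reverse the decision. Thapa and Staab
\cite{TS} formalize these questions for stratified Datalog as actual causality,
responsibility, and robustness. They show that each is NP-complete for some fixed
nonrecursive program. They leave open which programs are tractable, whether small
contingencies can be found efficiently, and whether their compatible prime pairs
can be computed without enumeration. We answer these questions, program by
program, for self-join-free classes with unbounded nesting of negation.

A small example shows how sensitive the answer is. Consider the rule
\[
 \Goal\leftarrow\p{Client}(x),\neg\p{Served}(x),
\]
which raises an alert when some client is not served. We complete it in four
ways:
\[
\begin{array}{ll}
\Pi_1: & \p{Served}(x)\leftarrow\p{Near}(x,y),\neg\p{Refuses}(x,y),\\
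\Pi_2: & \p{Served}(x)\leftarrow\p{Plan}(x,y,z,w),\p{Day}(x,y),\p{Site}(x,z),\p{Agent}(x,w),\\
\Pi_3: & \p{Served}(x)\leftarrow\p{Near}(x,y),\p{Open}(y),\\
\Pi_4: & \p{Served}(x)\leftarrow\p{Route}(x,y,z),\p{Open}(y),\p{Stocked}(z).
\end{array}
\]
In $\Pi_1$ and $\Pi_2$, every fact concerns one client, so clients can be treated
separately. In $\Pi_3$, inserting one $\p{Open}$-fact serves many clients.
Silencing the alert is then a set-cover problem, although each rule on its own is
an easy query. In $\Pi_4$, there are also two competing ways to keep a client
unserved, and even the existence of a contingency is hard to decide. Our results
give the following picture.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Causes & Robustness and minimum contingency size\\
\midrule
$\Pi_1$ & P & P\\
$\Pi_2$ & P & NP-complete, fixed-parameter tractable, constant-factor approximable\\
$\Pi_3$ & P & NP-complete, W[2]-hard, logarithmically hard to approximate\\
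$\Pi_4$ & NP-complete & NP-complete, W[2]-hard, logarithmically hard to approximate\\
\bottomrule
\end{tabular}
\end{center}
All four programs have the same number of strata. The main dividing line is
whether facts are shared across a negation. We prove that the pattern of $\Pi_3$,
possibly hidden by unions and further negations, is the only obstruction to
efficient search for small contingencies in nonrecursive self-join-free programs.

The paper makes three contributions. (i) Section~\ref{sec:forks} proves a
decidable dichotomy for parameterized complexity and approximation, for all
nonrecursive self-join-free programs. On the tractable side it also computes
optimal prime pairs. (ii) Section~\ref{sec:connected} proves P versus NP-complete
dichotomies for robustness and responsibility of connected programs, a class that
includes blocked reachability. (iii) Section~\ref{sec:causes} proves such a
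dichotomy for cause recognition in guarded connected programs.

\section{Related Work}

Meliou et al.\ \cite{MGMS} introduced responsibility for query answers and gave a
flow algorithm for linear queries. Freire et al.\ \cite{FGIM} classified
resilience and responsibility for self-join-free conjunctive queries by means of
triads, and Makhija and Gatterbauer \cite{MG} treated bag semantics. These are
the closest earlier results. Section~\ref{sec:connected} applies their flow
construction and triad hardness inside each stratum. For positive recursion,
Bertossi and Salimi \cite{BS} proved that cause recognition can be NP-complete,
and Amarilli et al.\ \cite{AGMM} used minimum cuts for regular path queries.

Work on negation includes Shapley values and relevance for conjunctive queries
with negated atoms \cite{RKL}, support-based responsibility measures \cite{BFL},
and missing-answer repairs with negated extensional atoms \cite{CT}. Fink and
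Olteanu \cite{FO} proved a dichotomy for non-repeating queries with nested
negation, for the different problem of probabilistic evaluation. We know of no
earlier query-by-query classification of the three causal problems under nested
negation.

Approximation classes \cite{KT} and parameterized graph modification \cite{FGT}
have been studied by quantifier prefix, with bounded hitting set and set cover as
the typical easy and hard problems. Those results concern whole prefix classes.
Our criterion applies to individual sentences, and its tractable side has
unbounded quantifier alternation. Our normal form follows the composition method
of Feferman and Vaught \cite{FV}.

\section{Programs and Interventions}\label{sec:programs}

Programs are safe and stratified and have the perfect-model semantics. Throughout,
rules have nonempty bodies and no constants, and no atom repeats a variable. Every
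intensional predicate has a rule, and the nullary predicate $\Goal$ depends on all
others. A variable of a rule is \emph{private} if it is not in the head.

We use the intervention model of \cite{TS}. An instance consists of an exogenous
database $\Dx$, a disjoint finite set $\Univ$ of mutable extensional facts, and an
observed state $E\subseteq\Univ$. For $F\subseteq\Univ$, let $\Ans(F)$ be the
truth value of $\Goal$ on $\Dx\cup F$. Symmetric difference is written $\toggle$.

\begin{definition}
A \emph{contingency} for $\tau\in\Univ$ is a set
$\Gamma\subseteq\Univ\setminus\{\tau\}$ with
\[
 \Ans(E\toggle\Gamma)=\Ans(E)\neq\Ans(E\toggle(\Gamma\cup\{\tau\})).
\]
The fact $\tau$ is an \emph{actual cause} if it has a contingency. The least size
of one is $\kappa_E(\tau)$, and the \emph{responsibility} of $\tau$ is
$1/(1+\kappa_E(\tau))$. The \emph{robustness} $\Rob(E)$ is the least size of a set
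$J\subseteq\Univ$ with $\Ans(E\toggle J)\neq\Ans(E)$. Empty minima are $\infty$.
\end{definition}

For a fixed program, the problems $\Cause$, $\Resp$, and $\Robust$ ask whether
$\kappa_E(\tau)<\infty$, $\kappa_E(\tau)\le k$, and $\Rob(E)\le k$. Either outcome
may be the observed one. All three problems are in NP. The parameter is $k$, and
$N$ denotes the size of the instance.

\begin{definition}
A nonrecursive program is \emph{self-join-free} if every predicate occurs at most
once in all its rule bodies together.
\end{definition}

Unfold such a program $\Pi$ and push negations inward. This gives a sentence
$\varphi_\Pi$ built with $\land,\lor,\exists,\forall$ from extensional literals,
which we call \emph{leaves}. Distinct leaves have distinct predicates, and each
variable is quantified once. By safety, $\varphi_\Pi$ defines $\Goal$ over every
nonempty domain containing the active domain. We say that $x$ is \emph{above} $y$
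if $y$ is quantified in the scope of $x$. Two variables are \emph{opposite} if
their quantifiers differ.

A \emph{grounding} of a subformula gives each of its variables a nonempty finite
range, which is a singleton for free variables. The subformula then defines a
monotone Boolean function of its ground leaves. A \emph{setting} declares each
ground leaf to be fixed true, fixed false, or mutable with an observed value.
Every setting of a grounding of $\varphi_\Pi$ is realized by an instance
(Lemma~\ref{lem:realize}).

\section{Forks}\label{sec:forks}

We first define the obstruction and state the main dichotomy. We then describe the
structure of programs that avoid it.

\begin{definition}\label{def:fork}
Let $R$ and $S$ be distinct leaves containing a variable $y$. They are
\emph{linked by $y$} if, in some grounding of the scope of $y$, all ground leaves
except one instance $r$ of $R$ and one instance $s$ of $S$ can be fixed so that the
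scope becomes
\[
 r\land s\ \text{ if $y$ is existential},\qquad
 r\lor s\ \text{ if $y$ is universal}.
\]
A \emph{fork} consists of leaves $R,S$ linked by $y$ and a variable $x$, above and
opposite to $y$, that occurs in $S$ but not in $R$.
\end{definition}

\begin{example}
The sentence of $\Pi_3$ is
$\exists x\,(\p{Client}(x)\land\forall y\,(\neg\p{Near}(x,y)\lor\neg\p{Open}(y)))$.
Its last two leaves form a fork. Links need not be visible in the connectives. In
\[
 \exists x\,\forall y\,\exists u\,
 \bigl((S(x,y)\lor A(u))\land(R(y)\lor B(u))\bigr),
\]
the leaves $R$ and $S$ meet at a conjunction. Give $u$ two values, and let $A$
hold only at the first and $B$ only at the second. The scope of $y$ becomes
$r\lor s$, so this sentence has a fork too.
\end{example}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a nonrecursive self-join-free program.
\begin{enumerate}
\item If $\varphi_\Pi$ has no fork, then $\Cause$ is in P, and $\Robust$ and $\Resp$
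are solvable in time $2^{O(k)}N^{O(1)}$. Moreover, an outcome-changing
intervention and a contingency whose sizes are within a constant factor of the
minimum can be found in polynomial time, whenever they exist.
\item If $\varphi_\Pi$ has a fork, then $\Robust$ and $\Resp$ are NP-complete and
W[2]-hard. For some $\varepsilon>0$, approximating $\Rob(E)$ or $\kappa_E(\tau)$
within a factor $\varepsilon\log N$ is NP-hard.
\item It is decidable which case holds.
\end{enumerate}
All constants depend only on $\Pi$.
\end{theorem}

A fork encodes set cover. The substance of the theorem is that the absence of this
two-leaf pattern forces a global decomposition. Call a sentence \emph{uniform} if,
whenever $x$ is above and opposite to $y$, either all leaves containing $y$ contain
$x$ or none does.

\begin{proposition}\label{prop:split}
If $\varphi_\Pi$ has no fork, then it is equivalent to a uniform sentence with the
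same leaves up to renaming of variables.
\end{proposition}

The proof splits each variable into one copy for each class of linked leaves. Now
list the variables of a leaf of the uniform sentence from the outside in, and cut
the list into maximal \emph{runs} with the same quantifier. The union of the first
$j\ge0$ runs is a \emph{prefix}. The prefixes of all leaves form a tree with root
$\emptyset$, in which the parent of a prefix is obtained by removing its last run.
A nonempty prefix is existential or universal according to that run.

\begin{proposition}\label{prop:normal}
For a uniform sentence there are finite sets $\Phi_p$ of formulas with free
variables $p$, one for each prefix $p$, such that the sentence is equivalent to a
positive Boolean combination of members of $\Phi_\emptyset$. Each member of
$\Phi_p$ is a leaf with variable set $p$ or has one of the forms
\[
 \exists\bar w\,(\theta_1\land\dots\land\theta_d),\qquad
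 \forall\bar w\,(\theta_1\lor\dots\lor\theta_d).
\]
Here each $\theta_i$ is a member of $\Phi_{p'}$, for a child $p'$ of $p$ with the
displayed quantifier, in which the variables of $p'\setminus p$ are replaced by
variables from $\bar w$.
\end{proposition}

A prefix together with values for its variables therefore owns a region of the
database, and the region affects the answer through boundedly many truth values.
Combining the regions one level down is a hitting-set problem with sets of bounded
size. This yields all the algorithms in Theorem~\ref{thm:main}.

Thapa and Staab \cite[Theorem~3]{TS} express $\kappa_E(\tau)$ through pairs of
prime implicants. One implicant forces the observed outcome and agrees with $E$ on
$\tau$. The other forces the opposite outcome, and the two conflict on $\tau$
alone. The value $\kappa_E(\tau)$ is the least number of other facts that must be
toggled to satisfy such a pair outside $\tau$.

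\begin{corollary}\label{cor:pairs}
If $\varphi_\Pi$ has no fork and $\kappa_E(\tau)\le k$, then an optimal prime pair
is computable in time $2^{O(k)}N^{O(1)}$.
\end{corollary}

\section{Connected Programs}\label{sec:connected}

We next locate the boundary of polynomial time for programs that nest negated
joins. We also admit reachability. A \emph{closure predicate} $T$ is defined by
\[
 T(\bar z,u,v)\leftarrow\sigma(\bar z,u,v),\qquad
 T(\bar z,u,v)\leftarrow\sigma(\bar z,u,w),\,T(\bar z,w,v).
\]
The \emph{step} $\sigma$ is a conjunction of extensional literals, at least one of
them positive. Each has exactly the displayed arguments, and their predicates are
distinct and used nowhere else. All other rules and intensional predicates are
\emph{ordinary}. The \emph{components} of a rule are the classes of its body
literals under the equivalence generated by sharing a private variable.

\begin{definition}
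A program is \emph{connected} if its ordinary rules are nonrecursive and
self-join-free and satisfy the following conditions.
\begin{enumerate}
\item[(C1)] Every variable occurs in a positive extensional literal.
\item[(C2)] Closure literals are positive. Ordinary intensional literals are
negated and contain a private variable.
\item[(C3)] Every component contains all head variables.
\end{enumerate}
\end{definition}

The programs $\Pi_1,\dots,\Pi_4$ are connected. So are the Boolean version of the
approval program of \cite{TS} and its blocked-reachability program, with source
and target given by unary predicates.

Let $\Pi^\circ$ be the nonrecursive program obtained by replacing each closure
literal $T(\bar z,u,v)$ with
\[
 S_1(\bar z,u,w),\ S_2(\bar z,w,w'),\ S_3(\bar z,w',v),
\]
where the extensional predicates $S_i$ and the variables $w,w'$ are new. We call
$\Pi$ \emph{local} if every literal of $\Pi^\circ$ contains all head variables of
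its rule. We call it \emph{linear} if the literals of each component of
$\Pi^\circ$ can be ordered so that those containing any one variable are
consecutive.

\begin{theorem}\label{thm:exact}
Let $\Pi$ be a connected program.
\begin{enumerate}
\item $\Robust$ is in P if $\Pi$ is local and linear, and is NP-complete otherwise.
\item $\Resp$ is in P if $\Pi$ is local, linear, and has no closure predicate, and
is NP-complete otherwise.
\end{enumerate}
\end{theorem}

The algorithm alternates between two operations as it passes through negations.
It makes a join true by buying its cheapest match, and it makes a join false by a
minimum cut. The optima of one stratum are the prices and capacities of the next.

\section{Actual Causes}\label{sec:causes}

Causes are recognized in polynomial time for every fixed conjunctive query
\cite{MGMS}. Under negation this fails even without self-joins, and the boundary
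differs from the two above.

A connected program is \emph{guarded} if each component of an ordinary rule has a
positive extensional literal, its \emph{guard}, that contains all variables of the
component. In a program without closure predicates, a literal \emph{keeps} a
variable if the variable is one of its arguments and occurs in every leaf of its
unfolding. A literal is \emph{exposed} if it fails to keep some head variable of
its rule. The program is \emph{nested} if, in each component, the exposed literals
keep all their arguments and their argument sets form a chain under inclusion.

\begin{theorem}\label{thm:cause}
Let $\Pi$ be a guarded connected program. Then $\Cause$ is in P if $\Pi$ has no
closure predicate and is nested, and is NP-complete otherwise.
\end{theorem}

In $\Pi_3$, the only exposed literal is $\p{Open}(y)$. There is a best way to keep
one client unserved, which harms the other clients no more than any alternative.
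In $\Pi_4$, the exposed literals $\p{Open}(y)$ and $\p{Stocked}(z)$ are
incomparable. Each route of one client then offers a binary choice, and the other
clients impose clauses on these choices.

\section{Conclusion}

For nonrecursive self-join-free programs, forks determine whether robustness and
minimum contingency size are fixed-parameter tractable and constant-factor
approximable, under the usual complexity assumptions. For connected programs we
have also found the exact boundary of polynomial time, assuming guards in the case
of cause recognition.

We have not obtained the exact boundary for programs with unrestricted unions, nor
for cause recognition without guards. Self-joins and recursion beyond transitive
closure also remain open.

\appendix
\section{Supplementary Results}

We use the following published results.
\begin{enumerate}
\item[(F1)] Set cover is NP-complete and is W[2]-hard in the size of the cover
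\cite{DF}. For some $c>0$, it is NP-hard to approximate within $c\log n$ on
instances of size $n$ \cite{DS}.
\item[(F2)] Weighted hitting set with sets of size at most $d$ has a
polynomial-time $d$-approximation \cite{BE}.
\item[(F3)] A family of atoms that cannot be ordered with the occurrences of each
variable consecutive contains a \emph{triad} \cite{Tucker}. This is a set of three
atoms, any two of which are joined by a path whose consecutive atoms share a
variable outside the third.
\item[(F4)] Let a self-join-free Boolean conjunctive query have a triad, and let
all its other atoms be exogenous. Computing the least number of deletions that
falsify it is NP-hard \cite{FGIM}. (The atoms of a triad have incomparable variable
sets, so none dominates another.)
\item[(F5)] Deciding whether a given edge of a digraph lies on a simple $s$--$t$
path is NP-complete \cite{FHW}. So is satisfiability when each clause is all
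positive or all negative \cite{Gold}.
\end{enumerate}

To \emph{isolate} a subformula, follow the path to it from the root. Fix to true
all leaves of the other conjuncts met on the way, and fix to false all leaves of
the other disjuncts. Only the subformula and the quantifiers above it remain.

A state is \emph{pivotal} for a formula if toggling $\tau$ changes the value of
the formula. Our formulas are monotone in their ground leaves, and each fact
belongs to at most one ground leaf. Hence the direction of this change is the same
in all pivotal states. For $\Goal$, either every pivotal state that agrees with $E$
on $\tau$ gives a contingency or none does, and the sign of $\tau$ tells us which.

\begin{lemma}\label{lem:realize}
Let $\Pi$ be nonrecursive and self-join-free. From a setting of a grounding of
$\varphi_\Pi$, one can compute in polynomial time an instance whose mutable facts
correspond to the mutable ground leaves and whose answer is the function of the
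setting.
\end{lemma}

In the next lemma, a \emph{switch} is a Boolean variable represented by the
presence, or by the absence, of one mutable fact.

\begin{lemma}\label{lem:program}
Let $L$ be a literal of a guarded connected program without closure predicates,
and let a finite set of argument tuples be given. By choosing the facts below $L$,
one can realize each of the following prescriptions in polynomial time.
\begin{enumerate}
\item On each tuple, $L$ is a constant or a switch used by no other tuple.
\item On each tuple, $L$ is a conjunction of switches. Here we require an argument
$y$ that $L$ does not keep, and tuples using the same switch may differ only in $y$.
\end{enumerate}
\end{lemma}

\section{Extended Proofs of Main Results}

\subsubsection*{Proof of Proposition~\ref{prop:split}}

For each variable $v$, form the graph on the leaves containing $v$ whose edges are
the pairs linked by $v$. Call its connected components the \emph{classes} of $v$.
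If there are $m$ classes, replace the quantifier $Qv$ by $Qv_1\cdots Qv_m$, and
write $v_i$ for $v$ in the $i$th class. We do this from the outside in. When $v$ is
treated, only free variables of its scope have been renamed, and this does not
affect links.

\emph{Equivalence.}
Let $v$ be existential, since the universal case is dual. Let $\psi(v)$ be its
scope and $\psi'(v_1,\dots,v_m)$ the new scope. Fix a database and values for the
other free variables. Clearly $\psi(a)$ implies $\psi'(a,\dots,a)$.

Conversely, suppose $\psi'(a_1,\dots,a_m)$ holds. The values of its ground leaves
form a satisfying assignment of a grounding of $\psi$. Choose a minimal set $M$ of
true ground leaves that suffices for truth. For $r\neq s$ in $M$, fixing the rest
of $M$ to true and everything outside $M$ to false leaves $r\land s$. Hence all
members of $M$ that contain $v$ come from one class, say the $i$th. All of $M$ is
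then true in $\psi(a_i)$, so $\psi(a_i)$ holds.

\emph{Uniformity.}
Let $x$ be above and opposite to $y$, and let $R,S$ be linked by $y$. As there is
no fork, both or neither contain $x$. It suffices to show that, if both do, they
are linked by $x$. Then a class of $y$ lies inside one class of $x$ or avoids $x$.

Suppose $y$ is existential, the other case being dual. Take the grounding that
turns its scope into $r\land s$, and give $y$ two values. Since $R$ and $S$ contain
$y$, the quantified formula becomes $(r_1\land s_1)\lor(r_2\land s_2)$ with four
distinct ground leaves. Fix $s_1$ and $r_2$ to true. Isolate this formula in the
scope of $x$, with singleton ranges for the remaining variables. That scope becomes
$r_1\lor s_2$, so the universal variable $x$ links $R$ and $S$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:normal}}

\emph{Each variable has one position in the prefix tree.}
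Let $o(v)$ be the set of variables above and opposite to $v$ in a leaf containing
$v$. By uniformity, it does not depend on the leaf. Let $\mathrm{pre}(v)$ be the
union of the runs of that leaf that precede the run of $v$. If $o(v)$ is empty, so
is $\mathrm{pre}(v)$. Otherwise $\mathrm{pre}(v)=o(v)\cup o(x)$, where $x$ is the
innermost member of $o(v)$. Thus $\mathrm{pre}(v)$ does not depend on the leaf
either.

\emph{Moving quantifiers inward.}
Call a formula \emph{basic at $p$} if it has, recursively, the form required of
members of $\Phi_p$. A \emph{piece with base $p$} is defined in the same way,
except that in its outermost layer some variables of the sets $p'\setminus p$ may
remain free. We show by induction that every subformula is equivalent to a positive
Boolean combination of pieces whose free variables are free in the subformula. A
leaf is itself a piece, and $\land$ and $\lor$ need no argument.

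Consider $\exists v\,\psi$, the universal case being dual. Put the combination for
$\psi$ in disjunctive normal form. Distribute $\exists v$ over the disjuncts and
move the pieces without $v$ outside it. Let $\theta$ be a remaining piece, with
base $p$. There are two cases.
\begin{itemize}
\item If $v\in p$, then $v$ is the innermost variable of $p$, because all of $p$ is
free in $\psi$. So $p$ is an existential child of $\mathrm{pre}(v)$. The variables
of later runs are below $v$ and are already bound. Hence $\theta$ is basic at $p$.
\item If $v\notin p$, then $v$ lies in the last run of a child of $p$. So
$p=\mathrm{pre}(v)$, and $\theta$ has the existential form.
\end{itemize}
Rename the bound variables of the pieces of the second kind apart, and pull their
quantifiers to the front. The quantified conjunction becomes one existential piece
with base $\mathrm{pre}(v)$.

At the root no variable is free, so all pieces are basic at $\emptyset$. Let
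$\Phi_p$ consist of the formulas basic at $p$ that were used. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

We describe the algorithms for contingencies. For robustness, omit $\tau$ and the
index $e$ below.

\emph{Item 1, regions and profiles.}
Apply Propositions~\ref{prop:split} and~\ref{prop:normal}, and evaluate over the
active domain with one extra constant. For a prefix $p$ and values $\bar a$ for it,
the \emph{region} $(p,\bar a)$ consists of the ground leaves that have prefix $p$
and take the values $\bar a$ on it. It is the disjoint union of its child regions
and the boundedly many ground leaves with variable set exactly $p$. For
$\theta\in\Phi_p$, the value of $\theta(\bar a)$ depends only on this region. There
are polynomially many regions.

A \emph{profile} prescribes a truth value for each pair $(\theta,e)$ with
$\theta\in\Phi_p$ and $e\in\{0,1\}$, where $e$ says whether $\tau$ is toggled. Its
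\emph{cost} is the least number of toggles in the region, excluding $\tau$, that
produce exactly these values. Then $\kappa_E(\tau)$ is the least cost of a root
profile under which the sentence has the observed value for $e=0$ and the opposite
value for $e=1$. We compute costs from the bottom up.

Fix a region and a profile. Prescriptions on leaves with variable set $p$ are
priced directly. For each existential formula prescribed true and each universal
formula prescribed false, guess a valuation of $\bar w$ that witnesses this. These
valuations mention boundedly many child regions. \emph{Pin} each of them to a
guessed profile consistent with the witnesses. There are polynomially many guesses,
and we try them all.

The existential formulas prescribed false and the universal formulas prescribed
true remain. Give a child region the \emph{direction} $0$ if its prefix is
existential and $1$ if it is universal. An \emph{event} of the child says that one
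pair $(\theta',e)$ takes this direction as its value. By
Proposition~\ref{prop:normal}, the remaining prescriptions amount to polynomially
many clauses, one for each valuation of $\bar w$. Each clause is a disjunction of
at most $d$ events, and each child has at most $h$ events, where $d$ and $h$ depend
only on $\Pi$.

\emph{Item 1, exact search.}
Suppose the costs of all child profiles are known up to $k$. Start with every
unpinned child untouched. If a clause is violated, branch over its unpinned
children and over their profiles that satisfy it, and pin the chosen child. The new
profile differs from the untouched one, so it costs at least $1$. Abandon a branch
when its total cost exceeds $k$. The search tree has bounded degree and depth at
most $k+1$.

A node with no violated clause realizes the required profile. Conversely, consider
an optimal solution of cost at most $k$, and a node whose pinned profiles agree
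with it. A violated clause is satisfied in the optimal solution by an unpinned
child, so some branch continues to agree. The search therefore finds the optimum.
The total time is $2^{O(k)}N^{O(1)}$.

\emph{Item 1, approximation and causes.}
Suppose that for each child profile we know whether it is realizable and, if so,
have a realization within a factor $c\ge1$ of its cost. Use these realizations for
the pinned children. Delete the clauses they satisfy and their events from the
other clauses. Give each event of an unpinned child the size of its cheapest known
realization as weight, and delete unrealizable events. If a clause becomes empty,
the guess is infeasible. Otherwise choose events that hit all clauses, using (F2).

Several chosen events may belong to one child. From each realization, retain only
the toggles that move a leaf to the direction of the child, and take their union.
By monotonicity, the union realizes all these events, and its size is at most
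their total weight. We have therefore realized the required profile.

For the correct guess, the events that hold in an optimal solution hit all clauses.
Each has weight at most $c$ times the number of toggles that the solution spends in
its child. Our realization is thus within a factor $cdh$ of the optimum. The prefix
tree has constant depth, so the final factor is constant. The procedure finds a
realization exactly when one exists, so it also decides $\Cause$.

\emph{Item 2.}
Let $R,S,x,y$ form a fork, with $y$ existential and $x$ universal. The other case
follows by exchanging true and false. Take a grounding and fixed values that turn
the scope of $y$ into $r\land s$. Given a set-cover instance with a nonempty
universe, let $x$ range over its elements and $y$ over its sets. Give singleton
ranges to all other variables not bound inside the scope of $y$, and isolate that
scope.

Set each ground leaf in the scope according to the ground leaf obtained by
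forgetting $x$ and $y$. Copies of fixed leaves keep their values. The copies of $s$
are indexed by $(x,y)$, and we fix them to true exactly when $x\in y$. The copies
$r_y$ of $r$ are indexed by $y$ alone, and we make them mutable and observed false.
The sentence becomes
\[
 \bigwedge_x\ \bigvee_{y\ni x} r_y .
\]
Its robustness is the minimum size of a cover. For responsibility, add a new element
and a new set $y_0$ containing only that element, and let $\tau$ correspond to
$r_{y_0}$. The contingencies are exactly the covers of the original instance.

By Lemma~\ref{lem:realize}, both reductions run in polynomial time. They preserve
the optimum, so (F1) gives all three lower bounds.

\emph{Item 3.}
We show that links are decidable. By monotonicity, the scope of an existential
variable becomes $r\land s$ exactly when it is true at $(r,s)=(1,1)$ and false at
$(0,1)$ and $(1,0)$. Choose a winning strategy in each of these three evaluation
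games. Shrink the ranges from the outside in. For each variable, keep one arbitrary
value, its values in $r$ and $s$, and the values that the strategies choose against
the values already kept above it. The three strategies still win, and the new ranges
have sizes bounded computably in the sentence. It suffices to test finitely many
groundings. The universal case is dual. \qed

\subsubsection*{Proof of Corollary~\ref{cor:pairs}}

The exact search yields a minimum contingency $\Gamma$. Start from the complete
terms describing $E\toggle\Gamma$ and $E\toggle(\Gamma\cup\{\tau\})$, and remove
literals as long as each term forces its outcome. By monotonicity in the leaves,
each test is one evaluation, on the least favorable completion. The resulting prime
implicants force different outcomes, so they conflict. Both agree with
$E\toggle\Gamma$ outside $\tau$. Hence they conflict on $\tau$ alone and require at
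most $|\Gamma|=\kappa_E(\tau)$ other toggles. \qed

\subsubsection*{Proof of Theorem~\ref{thm:exact}}

We regard a component as the conjunction of its literals with the private variables
existentially quantified.

\emph{Algorithms.}
Let $\Pi$ be local and linear. By locality, every leaf below an ordinary literal
contains all arguments of that literal. Distinct ground instances of ordinary or
extensional literals in a rule therefore depend on disjoint sets of facts, and so do
distinct ground steps.

For each ground literal, step, component, and predicate, we compute the least costs
$c_0$ and $c_1$ of making it false and true. For responsibility, where no closure
predicate occurs, we compute instead the least cost $c_*$ of making it pivotal
whenever $\tau$ lies below it. For extensional literals these values are immediate.
Negation exchanges $c_0$ and $c_1$. For a conjunction of parts over disjoint facts,
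$c_1$ is the sum and $c_0$ is the minimum, while $c_*$ is $c_*$ of the part
containing $\tau$ plus $c_1$ of the others. Disjunction is dual. It remains to treat
a component with fixed head values.

Its cost $c_1$ is the minimum, over valuations, of the sum of the costs $c_1$ of its
literals. For a closure literal, this cost is that of a shortest nonempty walk with
step lengths $c_1$.

For $c_0$ we use the network of \cite{MGMS}. Let $L_1,\dots,L_m$ be a linear order
of the component. For $0<i<m$, layer $i$ has a node for each valuation of the
variables common to $L_i$ and $L_{i+1}$. Layers $0$ and $m$ are the source and the
sink. Each ground instance of $L_i$ is an edge of capacity $c_0$ between its
projections to layers $i-1$ and $i$. Since the occurrences of each variable are
consecutive, source--sink paths correspond to valuations of the component. So its
cost $c_0$ is the value of a minimum cut.

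The literals $S_1,S_2,S_3$ of a closure predicate are adjacent in the order, because
$w$ and $w'$ occur nowhere else. Suppose they appear in this order, and otherwise
reverse the steps. The layer before them uses only $\bar z,u$, and the layer after
them uses only $\bar z,v$. Between these layers, insert a separate edge of capacity
$c_0$ for each ground step. Add edges of infinite capacity from the earlier layer to
the matching steps, from each step to the steps that continue it with the same
$\bar z$, and from each step to the matching node of the later layer. Paths now
correspond to valuations together with walks for their closure literals. A minimum
cut again gives $c_0$.

For $c_*$, let $\ell$ be the ground literal above $\tau$. The component is pivotal
exactly when three conditions hold: $\ell$ is pivotal, some valuation $\alpha$ using
$\ell$ has all its other literals true, and every valuation avoiding $\ell$ has a
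false literal. For each $\alpha$, add $c_*(\ell)$, the costs $c_1$ of its other
literals, and the value of a minimum cut in which $\ell$ has capacity $0$ and those
other literals have infinite capacity. The minimum over $\alpha$ is $c_*$.

The costs of $\Goal$ give $\Rob(E)$ and, after checking the sign of $\tau$,
$\kappa_E(\tau)$.

\emph{From $\Pi^\circ$ to $\Pi$.}
Every setting of a grounding of $\varphi_{\Pi^\circ}$ is realized by an instance of
$\Pi$. Make the ranges pairwise disjoint, and use only facts whose arguments lie in
their ranges. By (C1), only valuations within the ranges can fire an ordinary rule.
Take the union of $S_1,S_2,S_3$ as the step relation, letting one positive literal
of $\sigma$ carry it and fixing the others to true on these tuples. Walks from the
range of $u$ to the range of $v$ have exactly three steps, as required. In the next
two paragraphs we may therefore work with $\Pi^\circ$.

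\emph{Programs that are not local.}
We find a fork, so that the reductions of Theorem~\ref{thm:main} apply. Trace a
missing head variable up to the rule in which it is private. This gives a rule with
a private variable $x$ and a literal $\neg P$ with argument $x$, such that some leaf
below $P$ lacks $x$. Choose such a rule as far from $\Goal$ as possible. Let $K$ be
the component of a rule for $P$ above that leaf. By (C3) and safety, some leaf below
$K$ contains $x$.

By our choice of rule, each leaf below a literal of $K$ contains all private
arguments of that literal. Join two leaves if they lie below distinct literals of
$K$ that share a private variable. This graph is connected, because $K$ is a
component and, by (C1) and (C2), is not a single intensional literal. Hence some edge
joins a leaf $S$ containing $x$ to a leaf $R$ without $x$. Both contain a private
variable $y$ of $K$, which is opposite to $x$ because $P$ is negated. Take singleton
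ranges, isolate $R$ and $S$ within their literals, and make the other literals of the
rule true. This shows that $y$ links $R$ and $S$.

\emph{Local programs that are not linear.}
By (F3), some component contains a triad. Isolate the component, and give singleton
ranges to all variables except its private ones. Within each intensional literal,
isolate one leaf. By locality, this leaf contains all arguments of the literal. The
component now computes a self-join-free conjunctive query with a triad on an
arbitrary database, and the answer is this value or its negation. By (F4), $\Robust$
is NP-hard.

For $\Resp$, add one match on fresh values whose only mutable fact is $\tau$, with
all its literals observed true. No match mixes old and fresh values, since the
literals form a component. The contingencies for $\tau$ are exactly the interventions
that destroy all old matches.

\emph{Closure predicates.}
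Give singleton ranges to all variables of ordinary rules, and isolate a closure
literal. Let its steps be the edges of an arbitrary digraph, all present and mutable,
and let its endpoints be $s\neq t$. The answer is $s$--$t$ reachability or its
negation. An edge is a cause exactly when it lies on a simple $s$--$t$ path. By (F5),
$\Cause$ is NP-hard, and so is $\Resp$ with $k=|\Univ|$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:cause}}

Closure predicates were just treated, so assume there are none.

\emph{Nested programs.}
Let $K$ be a literal, component, or predicate. A \emph{state} of $K$ assigns the
mutable facts below it other than $\tau$. Let $K^-(\bar a)\le K^+(\bar a)$ be the two
values of $K(\bar a)$ as $\tau$ varies. By monotonicity, one value of $\tau$ gives
$K^-$ at all tuples, and there are a \emph{lowest} and a \emph{highest} state, which
minimize and maximize $K$ at all tuples. A state \emph{blocks} $\bar a$ if
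$K^-(\bar a)=0$. It \emph{dominates} another state if its $K^+$ is at least as large
at every tuple.

We claim that, for each component or predicate and each $\bar a$, one can compute in
polynomial time a list of states blocking $\bar a$ such that every state blocking
$\bar a$ is dominated by a listed one. This decides $\Cause$: a pivotal state exists
exactly when the list for $\Goal$ has a state with $\Goal^+=1$.

We argue from the bottom up. For a disjunction, take the product of the lists. For a
conjunction of components, take a listed state of one and the highest states of the
others. Now let $K$ be a component.

Order its exposed literals by decreasing argument sets, and call their ground
instances \emph{nodes}. A valuation determines a path of nodes, and each node
determines all later nodes of any path through it. Distinct nodes depend on disjoint
facts, because exposed literals keep their arguments. Call a node \emph{breakable} if
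its value $L^-$ can be $0$, and \emph{special} if it can be pivotal. The first
property is tested in the lowest state. The second is tested directly or with the
list of the negated predicate.

An unexposed literal keeps all head variables, so the facts it uses at $\bar a$ are
disjoint from those it uses at other head tuples. We construct the list in three
steps.
\begin{enumerate}
\item At head tuples other than $\bar a$, put the unexposed literals in their highest
states.
\item At $\bar a$, one option is to put them in their lowest states. The other options
choose a valuation $\alpha$ extending $\bar a$. An extensional literal is then highest
at $\alpha$ and lowest elsewhere. For a literal $\neg P$, we choose a member of the
list of $P$ for its argument tuple under $\alpha$.
\item Let $W$ be the set of valuations extending $\bar a$ on which all unexposed
literals have $L^-=1$. Make the special node, if there is one, pivotal. For each
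member of $W$ whose path avoids it, put the first breakable node of the path in its
lowest state, and call that node \emph{broken}. Discard the option if some such path
has no breakable node. Put all remaining nodes in their highest states.
\end{enumerate}
There are polynomially many options, and each resulting state blocks $\bar a$.

Let $\xi$ be any state blocking $\bar a$. If $K^+(\bar a)=0$ under $\xi$, take the
first option of Step~2. Otherwise let $\alpha$ witness $K^+(\bar a)=1$. Then $\xi$
blocks the tuple given by $\alpha$ for each unexposed $\neg P$, and we take a listed
state of $P$ that dominates $\xi$. In both cases the unexposed literals at $\bar a$
have values $L^-$ no larger than under $\xi$. So the path of each member of $W$ has a
node with $L^-=0$ under $\xi$. If the path avoids the special node, this node also has
$L^+=0$, and it is at or after the first breakable node. The option is therefore not
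discarded, and every path through a broken node has a node with $L^+=0$ under $\xi$.

Consequently, a valuation whose literals all have $L^+=1$ under $\xi$ avoids the
broken nodes. Its exposed literals have $L^+=1$ in our state as well. So do its
unexposed literals, if its head tuple differs from $\bar a$ or it equals $\alpha$.
Our state dominates $\xi$, which proves the claim.

\emph{Programs that are not nested.}
Choose a violating component $K$ as close to $\Goal$ as possible. Each of its literals
has a private variable. Take a CNF formula on variables $1,\dots,n$ whose clauses are
all positive or all negative. For $0\le i\le n$, let $\alpha_i$ send the head
variables to a constant $a$ and the private variables to $i$. For a clause $c$
containing variable $i$ and a set $Z$ of variables, let $\alpha_i[Z,c]$ be obtained
from $\alpha_i$ by sending the head variables in $Z$ to $c$ and the private variables
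in $Z$ to $(c,i)$.

We choose sets $Z_+$ and $Z_-$, each containing a head variable. The guard holds on
$\alpha_1,\dots,\alpha_n$, on $\alpha_i[Z_+,c]$ for positive clauses $c\ni i$, and on
$\alpha_i[Z_-,c]$ for negative clauses $c\ni i$. The guard fact on $\alpha_0$ is the
mutable fact $\tau$, and there are no other guard facts. Using switches $r_i,s_i$ and
Lemma~\ref{lem:program}, we arrange that the conjunction of the other literals is
\[
 1\text{ on }\alpha_0,\qquad
 r_i\land s_i\text{ on }\alpha_i,\qquad
 r_i\text{ on }\alpha_i[Z_+,c],\qquad
 s_i\text{ on }\alpha_i[Z_-,c].
\]
There are two cases. Literal values not mentioned are set to true.
\begin{itemize}
\item Some exposed literal $L$ does not keep all its arguments. If it has an unkept
argument $y$ in the head, let $Z_+=Z_-=\{y\}$. Otherwise let $Z_+=Z_-=\{x,y\}$, where
$y$ is an unkept argument and $x$ is a head variable that is not an argument of $L$.
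Item~2 of the lemma lets $L$ take the displayed values.
\item Otherwise, two exposed literals $R,S$ keep their arguments and have incomparable
argument sets. Let $Z_+$ consist of a head variable outside $R$ and an argument of $S$
outside $R$. Define $Z_-$ symmetrically. By Item~1, let $R$ be $r_i$ and $S$ be $s_i$
on $\alpha_i$. Changing $Z_+$ preserves the argument tuple of $R$ and moves $S$ to a
tuple on which it is true. Changing $Z_-$ does the opposite.
\end{itemize}
At the head tuple $(a,\dots,a)$, the component equals
$\tau\lor\bigvee_i(r_i\land s_i)$. Each clause $c$ has its own head tuple, at which
the component equals $K_c=\bigvee_{i\in c}r_i$ if $c$ is positive and
$K_c=\bigvee_{i\in c}s_i$ if $c$ is negative.

Let $P$ be the predicate whose rule contains $K$. Make the other components of that
rule true and the other rules false, so that $P$ agrees with $K$ on these tuples. The
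literal $\neg P$ keeps none of the head variables in $Z_+\cup Z_-$. They are therefore
private in the rule that uses $\neg P$, since otherwise that rule would contain a
violation closer to $\Goal$. In the component of $\neg P$, let the guard list one
valuation for each of our head tuples, with all other variables equal to $a$. Make the
other literals true. This component becomes
\[
 \neg\Bigl(\tau\lor\bigvee_i(r_i\land s_i)\Bigr)\ \lor\ \bigvee_c\neg K_c .
\]
Use the single constant valuation in each component above it, with all other literals
and components true and all other rules false. The answer is then the displayed value
or its negation.

Let $\tau$ and all switches be false in the observed state. A contingency for $\tau$
must make every $K_c$ true without making both $r_i$ and $s_i$ true for any $i$, and
every such assignment gives a contingency. One exists exactly when the formula is
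satisfiable. By (F5), $\Cause$ is NP-hard. \qed

\section{Proofs of Supplementary Results}

\subsubsection*{Proof of Lemma~\ref{lem:realize}}

Let $\Delta$ be the union of the ranges. Consider a ground leaf over $\Delta$ in which
some variable is outside its range, and take the outermost such variable. Fix the leaf
to false if that variable is existential and to true if it is universal.

We claim that a subformula has the same value over $\Delta$ as in the grounding,
whenever the variables above it are in range. The only nontrivial induction step is a
quantifier. For $\exists v$, a value outside the range makes all leaves containing $v$
false and does not affect the others. By monotonicity, it satisfies the scope only if
every value in the range does. The case $\forall v$ is dual.

Distinct ground leaves concern distinct facts, so their values translate into presence
or absence according to their signs. Put the fixed present facts into $\Dx$ and the
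mutable facts into $\Univ$, and let $E$ record the observed values. \qed

\subsubsection*{Proof of Lemma~\ref{lem:program}}

We use induction on the depth of $L$. For an extensional literal, Item~1 is immediate
and Item~2 does not apply. Let $L=\neg P$, and select a component $K$ of a rule for
$P$. Disable the other rules by leaving their guards empty. Make each other component
of the rule true on the given tuples, by listing one valuation per tuple in its guard
and applying Item~1 to its other literals. Then $P$ agrees with $K$ on these tuples.

For Item~1, treat $K$ in the same way, but let the guard fact of each tuple carry the
negation of the prescribed value.

For Item~2, select $K$ so that it has a literal $L'$ that does not keep $y$. This
literal is not the guard, so it contains a private variable. For each tuple and each
switch $v$ in its conjunction, list in the guard the valuation that sends all private
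variables to a constant named $v$. We make $L'$ equal to $\neg v$ on this valuation. If
$y$ is not an argument of $L'$, then the argument tuples of $L'$ correspond bijectively
to the switches, and Item~1 applies. Otherwise the argument tuples for one switch
differ only in $y$, and Item~2 applies inductively. Make the remaining literals true.
On each tuple, $P$ is now the disjunction of the negated switches, so $L$ is their
conjunction. \qed

\end{document}
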